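# THE PRICE OF EXACT CONSENSUS: NEAR-TIGHT BIT AND RESPONSE-TIME BOUNDS FOR TABULAR LEARNERS WITH NEARLY ALIGNED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many bits networked reinforcement-learning agents must exchange in order to hold exactly the same near-optimal policy. Each agent has $n$ private samples of every state-action pair of a tabular problem with $S\ge3$ states, at least two actions, and effective horizon $H\ge2$. Its reward differs from the team reward by an unknown offset of size at most $\zeta$. The agents share a random seed, and local computation is unrestricted. An agent working alone has error about $\varepsilon_{\rm loc}=(H^3/n+H^2\zeta^2)^{1/2}$. Suppose that $\varepsilon_{\rm loc}$ is below the target accuracy $\varepsilon\le H/32$ by a polylogarithmic factor. We show that agreeing on an $\varepsilon$-optimal policy then costs $S(\varepsilon_{\rm loc}/\varepsilon)^2$ bits per agent on every connected graph, up to polylogarithmic factors and additive terms. The lower bound holds for interactive protocols. The upper bound uses a Bellman equation with random risk sensitivity, whose solution has an explicit density. We give corresponding bounds for Q-tables. For a fixed network with equal rewards and uniform sampling, we deduce the optimal time to respond to a change in the environment. Up to logarithmic factors, it is $T_0+\min\{ST_0,\sqrt{ST_0/R}\}$, where $T_0$ is the single-agent learning time and $R$ is the bit rate.

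## 1 INTRODUCTION

When each member of a team executes its own part of a joint action, two different near-optimal policies can combine into a poor one. The members therefore need the same policy, and they need it again soon after the environment changes. $\mathcal{QD}$-learning (Kar et al., 2013) reaches agreement in the limit, using decaying step-sizes that slow later adaptation. With a constant step-size, the disagreement bound of Lim & Lee (2025) retains a term proportional to that step-size.

Our starting point is Exact-Consensus Q-learning (ECQ; Anonymous, 2026). It drives disagreement to zero at a small constant step-size, provided that all agents observe the same transitions and their rewards differ by deterministic offsets. Its experiments show that exact agreement is lost once the noise is independent across agents. This leaves a basic question open:

*What must agents with different data pay to agree exactly by a deadline?*

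With unlimited messages, one agent can collect the data and broadcast a solution. The price must therefore be measured jointly in bits and samples. We determine it in the regime where each agent could learn a good policy alone, so that agreement is the only reason to communicate. In this regime, far fewer bits can suffice than are needed to describe the policy.

Our results concern tabular problems with $S\ge3$ states, $A\ge2$ actions, $H\ge2$, and $\varepsilon\le H/32$. They assume a shared seed and unrestricted computation. The contributions are the following.

1. We propose Random-Risk Consensus (RRC). If $\varepsilon_{\rm loc}\le\varepsilon/\mathrm{polylog}$, it gives all agents the same $\varepsilon$-optimal policy with high probability, using one broadcast of $\tilde O(1+S\varepsilon_{\rm loc}^2/\varepsilon^2)$ bits.
2. If $\varepsilon_{\rm loc}\le\varepsilon$, we prove that every agent in every interactive protocol must send or receive $\tilde\Omega(S\varepsilon_{\rm loc}^2/\varepsilon^2)-1$ bits. When transitions are shared, as in ECQ, both bounds hold with the sampling term removed.
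3. In the same regime, we show that agreement on a Q-table adds $SA(H^2/n+\zeta^2)/\varepsilon^2$ to the cost under private sampling. This is tight up to logarithms when $\zeta=0$ or $\varepsilon\le1/32$.
4. For a fixed network with equal rewards and private uniform sampling, we find the optimal response time up to logarithms. At intermediate bit rates, it is the geometric mean of the learning time $T_0$ and the broadcast time $S/R$.

## 2 RELATED WORK

Recent work on distributed and federated Q-learning studies the communication needed to gain a statistical speedup from many agents (Salgia & Chi, 2024; Maity et al., 2026). Those methods exchange Q-tables. We study the communication needed for identical outputs, with budgets that can be much smaller than one table.

Agreement without communication is replicability (Impagliazzo et al., 2022), introduced to reinforcement learning by Eaton et al. (2023) and Karbasi et al. (2023). For disagreement probability $\rho$, Karbasi et al. use $\tilde O(S^2A^2H^5/(\varepsilon^2\rho^2))$ samples for a policy and $\tilde O(S^2A^2H^3/(\varepsilon^2\rho^2))$ for a table. For finite horizons, Hopkins et al. (2025) obtain $\tilde O(S^2A\,\mathrm{poly}(H)/(\varepsilon^2\rho^2))$. They also show that $S^2A$ is necessary when all pairs are sampled equally often. Banihashem et al. (2026) treat the related parallel best-arm problem by composition.

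These results concern zero bits and equal rewards. At that endpoint, our protocol uses $\tilde O(S^2AH^3/(\varepsilon^2\rho^2))$ samples for a policy and $\tilde O(S^2AH^2(H+A)/(\varepsilon^2\rho^2))$ for a table. Our subject is the trade-off among bits, samples, and reward heterogeneity, which to our knowledge has not been characterized.

Several tools come from earlier work. Matching samples from nearby distributions with a short hash is due to Braverman & Rao (2011), and we use the Poisson form of Li & Anantharam (2021). Kobus & Gündüz (2026) use related coding to transmit actions. Our lower bound adapts the hypercontractive argument for agreement distillation (Bogdanov & Mossel, 2011; Guruswami & Radhakrishnan, 2016) and the rotation argument of Kindler & O'Donnell (2012). We also use the total-variance method (Azar et al., 2013) and absorbing-state decoupling (Agarwal et al., 2020). Reward perturbations appear in Li et al. (2020), and monotone variance bonuses in Zhang et al. (2021). The new technical step is a sharp comparison between the laws of the randomly perturbed Bellman solutions of different agents.

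## 3 PRELIMINARIES

**Networked Markov Decision Problem.** Let $\gamma\in[1/2,1)$ be the discount factor and $H=1/(1-\gamma)$.

**Definition 3.1 (Networked MDP).** *There are $N\ge2$ agents on a connected graph, $S$ states, and $A$ actions. A sample at $(s,a)$ consists of a team reward in $[0,1]$ with mean $r_{sa}$ and a next state with law $P_{sa}$. Agent $i$ observes the next state and the team reward plus an unknown offset $o^i_{sa}$, where $\sum_io^i=0$ and $\|o^i\|_\infty\le\zeta$. Each agent has $n$ independent samples of every pair. Under private sampling ($\iota=1$), different agents have independent samples. Under shared sampling ($\iota=0$), they have the same samples.*

Shared sampling corresponds to the deterministic reward heterogeneity assumed by ECQ. We write $V^\pi,V^*,Q^*$ for the value functions of the team reward.

**Protocols.** The agents know the graph and the numerical parameters, and they share a random seed independent of the problem. Communication follows a fixed schedule of slots. In each slot, an agent sends one bit to some of its neighbors, receives one bit, or is idle. A transmitted bit may depend on everything the sender knows. The *load* of an agent is the number of slots in which it is not idle.

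**Definition 3.2 (Exact consensus).** *A protocol achieves $(\varepsilon,\rho)$-policy consensus if, on every problem in Definition 3.1, with probability at least $1-\rho$ all agents output the same deterministic policy $\pi$ and $\|V^\pi-V^*\|_\infty\le\varepsilon$. Table consensus is defined in the same way, with a common table $Q$ satisfying $\|Q-Q^*\|_\infty\le\varepsilon$.*

**Notation.** Throughout, $0<\varepsilon\le H$ and $0<\rho\le1/4$. Define
$$\varepsilon_{\rm loc}^2=\frac{H^3}n+H^2\zeta^2,\qquad B_\pi=\frac S{\varepsilon^2}\Big(\iota\frac{H^3}n+H^2\zeta^2\Big),\qquad B_Q=B_\pi+\frac{SA}{\varepsilon^2}\Big(\iota\frac{H^2}n+\zeta^2\Big).\tag1$$
We write $B$ for $B_\pi$ or $B_Q$, according to the task. The letters $c,C$ denote positive absolute constants that may change between occurrences. Set
$$L=C_0\log(2NSAHn/\rho),\qquad \beta=\frac{\varepsilon}{100LH^2},\tag2$$
where the absolute constant $C_0$ is chosen last and is sufficiently large. Note that $\beta LH\le1/100$.

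A probability is *negligible* if it is at most $Ce^{-L/4}$. By the choice of $C_0$, any bound of the form $C(SAHn)^Ce^{C\sqrt L-L/3}$ is negligible, and $N$ times a negligible probability is at most $\rho/10$.

## 4 RANDOM-RISK CONSENSUS

### 4.1 The Algorithm

Let $\hat r$ and $\hat P$ be an agent's empirical rewards, including its offset, and its empirical transitions. For $V\in\mathcal V=[-H,2H]^S$, put
$$\hat m_{sa}(V)=\hat r_{sa}+\gamma\hat P_{sa}V,\qquad \hat w_{sa}(V)=H+\gamma^2\mathrm{Var}_{\hat P_{sa}}(V).$$
Let $m,w$ be the same quantities for the true team model $(r,P)$. Draw independent variables $g_{sa}\in[-L,L]$ with density $p(z)\propto(\operatorname{sech}z-\operatorname{sech}L)_+$ and distribution function $F$. The agent considers the equation
$$V(s)=\max_a\big\{\hat m_{sa}(V)+\beta g_{sa}\hat w_{sa}(V)\big\}.\tag3$$
Each action thus has a small random preference for or against variance. The perturbation is largest where the samples are least reliable, while its total effect on the value remains of order $\varepsilon$.

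For policy consensus, the agent's *draw* is $x=(V,\pi)$, where $V$ solves (3) and $\pi$ attains the maxima. For table consensus, it is $x=(V,\pi,Q)$, where $Q$ equals $\hat m(V)$ plus independent Gaussian noise of standard deviation $\varepsilon/(4L)$ in each entry.

Let $\mathcal X$ be the space of draws, equipped with Lebesgue measure times counting measure. Let $f_i$ be the density of agent $i$'s draw given its samples. Algorithm 1 couples these draws.

> **Algorithm 1** Random-Risk Consensus (RRC) with $b$ bits
>
> 1. From the seed, generate a unit-intensity Poisson process of points $(x,h)\in\mathcal X\times(0,\infty)$. Give each point an independent uniform label in $\{0,1\}^b$.
> 2. Agent $i$ assigns each point the rank $h/f_i(x)$.
> 3. Agent 1 selects its point of smallest rank and sends its label down a spanning tree.
> 4. Every other agent selects its point of smallest rank among those with that label.
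> 5. Each agent outputs the policy or table in its selected point.

Every load is at most $2b$. We do not know an efficient implementation of the selection steps.

### 4.2 Law of the Perturbed Fixed Point

Define the scores and the tilted transition probabilities
$$\hat z_{sa}=\frac{V(s)-\hat m_{sa}(V)}{\beta\hat w_{sa}(V)},\qquad \tilde P^{\,g}_{sa}(s')=\hat P_{sa}(s')\big[1+2\beta\gamma g\,(V(s')-\hat P_{sa}V)\big].\tag4$$
Given $(V,\pi)$, let $\tilde P$ be the matrix whose row $s$ is $\tilde P^{\,g}_{sa}$ with $a=\pi(s)$ and $g=\hat z_{s\pi(s)}$. The following proposition is proved in Appendix A.1.

**Proposition 4.1.** *If all entries of $\hat r$ lie in $[-1/2,3/2]$, then (3) has a unique solution in $\mathcal V$, and $(V,\pi)$ has density*
$$f(V,\pi)=\det(I-\gamma\tilde P)\prod_s\Big[\frac{p(\hat z_{s\pi(s)})}{\beta\hat w_{s\pi(s)}}\prod_{a\ne\pi(s)}F(\hat z_{sa})\Big].\tag5$$

For fixed $(V,\pi)$, each factor and each row of the determinant depends on the samples at only one state. This is what makes the densities of different agents comparable.

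## 5 FINITE-SAMPLE GUARANTEES

### 5.1 Accuracy and Stability of the Draws

**Assumption 5.1.** *$CL^3\varepsilon_{\rm loc}^2\le\varepsilon^2$ for a sufficiently large absolute constant $C$.*

For a large absolute constant $C_1$, put
$$\eta_n=\frac1\beta\sqrt{\frac{C_1L}{nH}},\qquad \eta_\zeta=\frac\zeta{\beta H},\qquad\eta=(\eta_n^2+\eta_\zeta^2)^{1/2}.$$
Since $\eta^2\le CL^3\varepsilon_{\rm loc}^2/\varepsilon^2$, Assumption 5.1 makes $\eta$ smaller than any required absolute constant. In particular, Proposition 4.1 applies to every agent.

Let $\hat r^0$ be the empirical reward without its offset. Let $\mathcal C_s(V)$ be the event that, for every $a$,
$$|\hat r^0_{sa}-r_{sa}|+\gamma|(\hat P_{sa}-P_{sa})V|\le\eta_n\beta\sqrt{Hw_{sa}},\qquad|\hat w_{sa}-w_{sa}|\le\eta_nw_{sa}/L.\tag6$$
Write $\mathcal C(V)=\bigcap_s\mathcal C_s(V)$.

Let $z_{sa}(V)$ be $(V(s)-m_{sa})/(\beta w_{sa})$ clipped to $[-2L,2L]$, and let $\chi(z)=\min\{1,e^{-z}\}$. For a large absolute constant $C_2$, call $(V,\pi)$ *regular* if every state $s$ satisfies
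$$\min_az_{sa}\ge-L+4,\qquad z_{s\pi(s)}\le L-4,\qquad\sum_a\chi(z_{sa})\le C_2L.\tag7$$
The last condition says that only $O(L)$ actions compete at each state. It is the reason that $B_\pi$ has no factor $A$. The next three results are proved in Appendices A.2–A.4.

**Lemma 5.1.** *Under Assumption 5.1, except with negligible probability, a given agent's draw is regular and its own samples satisfy $\mathcal C(V)$.*

**Lemma 5.2.** *If $(V,\pi)$ is regular, then $\|V-V^*\|_\infty\le\varepsilon/4$ and $\|V^\pi-V^*\|_\infty\le\varepsilon/2$.*

**Proposition 5.1 (Stability).** *Under Assumption 5.1, let $i\ne j$ and draw $x$ from $f_i$. Except with negligible probability over the samples and the draw,*
$$f_i(x)\le e^\Delta f_j(x),\qquad\Delta=C\big(L^5B+\sqrt{L^7B}\big).$$

### 5.2 Upper and Lower Bounds

We now state the main results. Their proofs are in Appendices A.5 and A.6.

**Theorem 5.1 (Upper bound).** *Under Assumption 5.1, Algorithm 1 achieves $(\varepsilon,\rho)$-consensus for either task, on every connected graph, in each of the following cases:*

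(i) *$b\ge C(L^5B+L^2)$;*

(ii) *$b=0$ and $CL^7B\le\rho^2$.*

**Theorem 5.2 (Lower bound).** *Let $S\ge3$, $A\ge2$, and $\varepsilon_{\rm loc}\le\varepsilon\le H/32$. In any protocol that achieves $(\varepsilon,\rho)$-consensus for either task, the load $b$ of every agent satisfies*
$$b+\rho^2\ge\frac{cB_\pi}{\log(SA/\rho)}.$$
*For table consensus, $B_\pi$ can be replaced by $B_Q$ if $\zeta=0$ or $\varepsilon\le1/32$. If $\zeta=0$, the logarithm can be omitted.*

Sampling variance and squared reward bias therefore contribute to the cost in the same way. Neither the topology nor the number of agents affects the optimal load beyond logarithms.

The lower bound also covers agreement to machine precision. Suppose that $\varepsilon$-accurate tables differ from each other by at most $\rho\varepsilon/(SA)$. Rounding them to a common randomly shifted grid of mesh $\varepsilon$ makes them identical except with probability $\rho$. Theorem 5.2 then applies with $(2\varepsilon,2\rho)$, whenever these parameters satisfy its hypotheses.

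Some restriction on $\varepsilon_{\rm loc}/\varepsilon$ is necessary in Theorem 5.1. Take two agents, absorbing states, and local rewards $\zeta x_{sa}$ and $\zeta y_{sa}$, where $x,y\in\{0,1\}^{SA}$ and $\zeta=4\varepsilon/H$. At each state, an $\varepsilon$-optimal policy must choose an action with $x_{sa}=y_{sa}=1$ if one exists. With $S$ further bits, the agents decide set disjointness on $SA$ elements, which requires $\Omega(SA)$ bits at error $1/4$ (Kalyanasundaram & Schnitger, 1992). The load is thus at least $cSA-S$, although $B_\pi=16S$ under shared sampling.

## 6 RESPONSIVENESS

Suppose that an arbitrary new environment starts at time zero, with $\zeta=0$. At each step, every agent obtains one private sample at an independent, uniformly random pair. By time $t$, there have been $\lfloor Rt\rfloor$ communication slots. Let $T^*$ be the least deadline by which some protocol achieves $(\varepsilon,1/4)$-policy consensus. The following corollary is proved in Appendix A.7.

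**Corollary 6.1 (Optimal response time).** *Let $S\ge3$, $A\ge2$, $\varepsilon\le H/32$, and $T_0=SAH^3/\varepsilon^2$. For every $R\ge0$,*
$$T^*=\tilde\Theta\Big(T_0+\min\Big\{ST_0,\sqrt{ST_0/R}\Big\}\Big).$$
*The hidden factors depend only on $N$ and, polylogarithmically, on $SAH^2/\varepsilon$.*

Above the rate $R=S/T_0$, exact consensus is essentially free. Below $R=1/(ST_0)$, communication gives essentially no benefit. Between these rates, the response time is the geometric mean of $T_0$ and $S/R$.

For example, take $R=1/T_0$. Broadcasting a learned policy and learning replicably without messages both take time about $ST_0$, whereas RRC takes about $\sqrt S\,T_0$. If the time of the change is unknown, running the protocol in consecutive windows at most doubles the delay.

## 7 CONCLUSIONS

For tabular agents that share a seed and can each learn accurately alone, we determined the communication needed for exact policy consensus up to logarithms. For fixed networks with equal rewards, this gives the optimal trade-off between bit rate and responsiveness. The protocol is model-based, and its guarantees are information-theoretic. Two questions remain open here: whether an efficient incremental algorithm attains the same trade-off, and what the cost is when agents must pool information to reach the target accuracy.

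## A APPENDIX

We first record three properties of the noise. Since $e^{-|z|}\le\operatorname{sech}z\le2e^{-|z|}$, we have $p(z)\ge ce^{-|z|}$ for $|z|\le L-0.9$. Hence $F(z)\ge c\min\{1,e^z\}$ for $z\ge-L+1$. Also, $p$ is continuous and symmetric, and $p,|p'|,|p''|\le Ce^{-|z|}$ on $(-L,L)$. These bounds give:

- **(N1)** On $[-L+1,L-1]$, the first two derivatives of $\log p$ are bounded in absolute value by $C$.
- **(N2)** On $[-L+1,\infty)$, $\log F$ has a Lipschitz derivative, and its first two derivatives are bounded in absolute value by $C\chi$ almost everywhere.
- **(N3)** For all $z$, $1-F(z)\ge c\chi(z)-Ce^{-L}$. Moreover, $\Pr(|g|>L-5)\le Ce^{-L}$.

We also use $H\le w,\hat w\le4H^2$. Products, squares, and inequalities of vectors are taken coordinatewise.

### A.1 Proof of Proposition 4.1

*Proof.* The gradient of $\hat m_{sa}+\beta g\hat w_{sa}$ with respect to $V$ is $\gamma\tilde P^{\,g}_{sa}$. For $|g|\le L$, the bracket in (4) differs from one by at most $6\beta LH<1/2$, and its mean under $\hat P_{sa}$ is one. Thus $\tilde P^{\,g}_{sa}$ is a probability vector and
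$$\tilde P^{\,g}_{sa}\ge\hat P_{sa}/2.\tag8$$
The right side of (3) is therefore a monotone $\gamma$-contraction on $\mathcal V$ in the sup norm. It maps $2H\mathbf1$ to at most $(2H-0.49)\mathbf1$, and $-H\mathbf1$ to at least $(-H+0.49)\mathbf1$. It thus has a unique fixed point, which is interior. The same holds when the maximum is replaced by a fixed policy $\pi$.

Fix $\pi$, and let $g_\pi=(g_{s\pi(s)})_s$. A vector $V$ solves the equation for $\pi$ exactly when $g_\pi=\hat z_\pi(V)$. Hence $\hat z_\pi$ is a smooth bijection from $\{V\in\operatorname{int}\mathcal V:\|\hat z_\pi(V)\|_\infty<L\}$ onto $(-L,L)^S$.

Differentiating $V=\hat m_\pi+\beta\hat z_\pi\hat w_\pi$ shows that its Jacobian is $\operatorname{diag}(\beta\hat w_\pi)^{-1}(I-\gamma\tilde P)$, whose determinant is positive. By change of variables, the solution for $\pi$ has density (5) without the factors $F$.

This solution is independent of the other noise variables. It solves (3) exactly when $g_{sa}\le\hat z_{sa}$ for all $s$ and $a\ne\pi(s)$, and ties have probability zero. These conditions supply the factors $F$. ∎

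### A.2 Proof of Lemma 5.1

*Proof.* For large $C_1$, the definitions give
$$HL/n\le\eta_n^2\le1,\qquad1/n\le\eta_n\beta H/100.\tag9$$

**A fixed value vector.** Fix $V,s,a$, and let $Z=\gamma(V(s')-P_{sa}V)$. Then $|Z|\le3H$, $\mathbb EZ^2\le w$, and $\mathbb EZ^4\le9H^2w$. With $\hat{\mathbb E}$ denoting the sample mean,
$$\hat w-w=\hat{\mathbb E}Z^2-\mathbb EZ^2-(\hat{\mathbb E}Z)^2.$$
Apply Bernstein's inequality to the reward, $Z$, and $Z^2$. By (9), except with probability $Ce^{-L}$, the two left sides of (6) are at most $C\sqrt{wL/n}$ and $CH\sqrt{wL/n}$, respectively.

We have $\sqrt{wL/n}=\eta_n\beta\sqrt{Hw/C_1}$ and $\beta H\le1/(100L)$. For large $C_1$, it follows that
$$\Pr\big(\text{(6) holds for all }a\text{ with its right sides halved}\big)\ge1-CAe^{-L}.\tag{10}$$

**Comparison of scores.** Suppose that $z'=(z+e_1)/(1+e_2)$, with $|e_1|\le2\eta$ and $|e_2|\le\eta/L$. Then $z$ and $z'$ differ by at most $9\eta$ after clipping to $[-2L,2L]$. On $\mathcal C_s(V)$, for any offset bounded by $\zeta$, this gives
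$$|\operatorname{clip}(\hat z_{sa})-z_{sa}|\le9\eta.\tag{11}$$

If $\|V-V'\|_\infty\le1/n$, then $PV$ and $\hat PV$ change by at most $1/n$, and $w,\hat w$ change by at most $3H/n$. By (9), the halved bounds at $V'$ imply $\mathcal C_s(V)$. The same comparison of scores gives $|z_{sa}(V)-z_{sa}(V')|\le9\eta$.

**Decoupling.** Let $V^{s,u}$ solve (3) with its $s$-th equation replaced by $V(s)=u\in[-H,2H]$. This vector is independent of the samples and noise at $s$. By contraction, it is $1$-Lipschitz in $u$. The actual solution $V$ equals $V^{s,V(s)}$.

Take a grid of spacing at most $1/n$ for $u$, and apply (10) to every $V^{s,u}$ on this grid. A union bound shows that $\mathcal C(V)$ holds except with negligible probability.

By (N3), we may also assume that $|g_{sa}|\le L-5$ for all pairs. Equation (3) gives $g_{sa}\le\hat z_{sa}$, with equality at $a=\pi(s)$. Together with (11), this proves the first two conditions in (7). It also shows that the grid point nearest to $V(s)$ satisfies
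$$g_{sa}\le z_{sa}(V^{s,u})+1\quad\text{for all }a.$$
For a fixed grid point, conditionally on $V^{s,u}$, (N3) bounds the probability of these inequalities by
$$\exp\Big(-c\sum_a\chi(z_{sa}(V^{s,u}))+CAe^{-L}\Big).$$
For large $C_2$, this is at most $e^{-L}$ whenever the sum exceeds $C_2L/3$. A second union bound and $\chi(z+t)\le e^{|t|}\chi(z)$ give the last condition in (7). ∎

### A.3 Proof of Lemma 5.2

*Proof.* Let $\mu$ be either an optimal policy or $\pi$. Write $P,m,w$ for the true quantities along $\mu$, and let $G=(I-\gamma P)^{-1}$.

For the optimal policy, regularity gives $m-V\le L\beta w$, and we set $U=2H\mathbf1-V$. For $\pi$, it gives $V-m\le L\beta w$, and we set $U=V+H\mathbf1$. In both cases, $0\le U\le3H$ and $\gamma PU\ge U-d$, where $d=2\cdot\mathbf1+L\beta w$. Since $(\gamma PU)^2\ge U^2-2Ud$,
$$\gamma^2\mathrm{Var}_P(V)=\gamma^2PU^2-(\gamma PU)^2\le(\gamma P-I)U^2+6Hd.$$
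Apply $G$ and use $G\mathbf1=H\mathbf1$. This gives $Gw\le13H^2\mathbf1+6HL\beta\,Gw$, so $Gw\le14H^2\mathbf1$.

Since $V^\mu-V=G(m-V)$ and $14L\beta H^2\le\varepsilon/4$, we obtain
$$V-\varepsilon/4\le V^\pi\le V^*\le V+\varepsilon/4.\qquad∎$$

### A.4 Proof of Proposition 5.1

Write $f(x;\omega,o)$ for (5) with offset-free samples $\omega$ and offset $o$. We treat the dependence on $\omega$ and on $o$ in two separate lemmas.

**Lemma A.1.** *Let $v=SL^2\eta^2$, fix $\|o\|_\infty\le\zeta$, and let $x=(V,\pi)$ be regular. Let $\Pr_x$ be the law of $\omega$ conditioned on $\mathcal C(V)$. There is a deterministic $\varphi(x)>0$ such that $J=f(x;\omega,o)/\varphi(x)$ satisfies*
$$\mathbb E_xJ^{3/2}\le e^{Cv},\qquad\Pr\nolimits_x(|\log J|>\Delta_0)\le CSe^{-L},\qquad\Delta_0=C(v+\sqrt{vL}).$$

*Proof.* The samples at different states remain independent under $\Pr_x$. Let $\Lambda_s$ be the logarithm of the $s$-th bracket in (5). By (6), (7), (11), (N1), and (N2), it differs by at most $C\eta L$ from the same expression with $z,w$ in place of $\hat z,\hat w$. Hoeffding's lemma shows that
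$$\Lambda=\sum_s(\Lambda_s-\mathbb E_x\Lambda_s)$$
is sub-Gaussian with variance proxy $Cv$.

**The determinant as a martingale.** Put $\bar P_s=\mathbb E_x\tilde P_s$. Let $M_k=I-\gamma P^{(k)}$, where $P^{(k)}$ has rows $\tilde P_s$ for $s\le k$ and $\bar P_s$ for $s>k$.

Condition on the samples at states before $k$, and let $u$ be the $k$-th column of $M_{k-1}^{-1}$. Its entries are expected discounted numbers of visits to $k$, so $0\le u\le u(k)\le H$. Set $y=\gamma(u(k)\mathbf1-u)\in[0,H]^S$. The identity $u(k)-\gamma\bar P_ku=1$ gives $\bar P_ky\le1$. By the matrix determinant lemma,
$$\frac{\det M_k}{\det M_{k-1}}=1+\xi_k,\qquad\xi_k=(\tilde P_k-\bar P_k)y,$$
and $\xi_k$ has conditional mean zero.

**The size of an increment.** Suppress the index $(k,\pi(k))$. By (8) and (10),
$$Py\le2\bar P_ky+H\Pr(\mathcal C_k(V)^c)\le3.$$
Define
$$Z=\sum_{s'}\hat P(s')y(s')\big[1+2\beta\gamma z\,(V(s')-PV)\big].$$
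Before conditioning on $\mathcal C_k(V)$, this is an average of $n$ independent variables in $[0,2H]$ with mean $\mu\le6$. By (9), its variance is at most $C\eta^2$. Bernstein's inequality gives $\Pr(|Z-\mu|>C\eta)\le2e^{-L}$. Conditioning on $\mathcal C_k(V)$ at most doubles the second moment about $\mu$ and this tail probability.

On $\mathcal C_k(V)$, the brackets defining $Z$ and $\tilde P_ky$ differ by at most
$$2\beta(27\eta H+L\eta\beta w)\le\eta.$$
Hence $|\tilde P_ky-Z|\le2\eta Z$, and so $|\tilde P_ky-\mu|\le2|Z-\mu|+12\eta$. Conditionally on the earlier states, we conclude that
$$\mathbb E_x\xi_k^2\le C\eta^2,\qquad\Pr\nolimits_x(|\xi_k|>C\eta)\le4e^{-L}.$$

**Combining the factors.** The ratio $D=\det M_S/\det M_0$ satisfies $\mathbb E_xD^2\le e^{CS\eta^2}$.

For its tail, replace $\xi_k$ by zero when $|\xi_k|>C\eta$. By Cauchy–Schwarz, this shifts the conditional means by at most $CS\eta e^{-L/2}\le C\eta$ in total. Azuma's inequality and $|\log(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$ then give
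$$|\log D|\le C(\eta\sqrt{SL}+S\eta^2)$$
except with probability $CSe^{-L}$.

Take $\varphi(x)=\det M_0\cdot\exp(\sum_s\mathbb E_x\Lambda_s)$, so that $J=De^\Lambda$. The tail bound follows. Hölder's inequality gives $\mathbb E_xJ^{3/2}\le(\mathbb E_xD^2)^{3/4}(\mathbb E_xe^{6\Lambda})^{1/4}\le e^{Cv}$. ∎

**Lemma A.2.** *Let $\zeta>0$, let $x=(V,\pi)$ be regular, and let $\omega$ satisfy $\mathcal C(V)$. On $|t|\le1/(2\eta_\zeta)$, the function*
$$\Gamma(t)=\log f\big(x;\omega,o^i+t(o^j-o^i)\big)$$
*has a $Cv_\zeta$-Lipschitz derivative, where $v_\zeta=SL^2\eta_\zeta^2$.*

*Proof.* The offsets on this interval are bounded by $\zeta+\beta H\le1/2$, so Proposition 4.1 applies. The scores are affine in $t$, have slopes at most $2\eta_\zeta$ in absolute value, and move by at most one. By (7), (11), (N1), and (N2), the product in (5) contributes at most $CSL\eta_\zeta^2$ to $|\Gamma''|$.

The matrix $\tilde P$ is also affine in $t$. Write $\dot P$ for its derivative, $G=(I-\gamma\tilde P)^{-1}$, and $K=\gamma\dot PG$. The determinant contributes $-\operatorname{tr}K^2$ to $\Gamma''$.

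For $y\in\mathbb C^S$, equations (4) and (8) and Cauchy–Schwarz give, row by row,
$$|\dot Py|\le\frac{4\zeta\gamma\sqrt{\mathrm{Var}_{\hat P}(V)\mathrm{Var}_{\hat P}(y)}}{H+\gamma^2\mathrm{Var}_{\hat P}(V)}\le\frac{3\zeta}{\sqrt H}\sqrt{\mathrm{Var}_{\tilde P}(y)}.$$
Consider the norm $\|h\|_G=\|G|h|\|_\infty$, and let $y=Gh$. Then $|y|\le\|h\|_G$ and
$$\gamma^2\mathrm{Var}_{\tilde P}(y)=\gamma^2\tilde P|y|^2-|y-h|^2\le(\gamma\tilde P-I)|y|^2+2|y||h|.$$
Thus $G(\gamma^2\mathrm{Var}_{\tilde P}(y))\le2\|h\|_G^2$. Cauchy–Schwarz now gives
$$G\big(\gamma\sqrt{\mathrm{Var}_{\tilde P}(y)}\big)\le\sqrt{2H}\,\|h\|_G.$$
It follows that $\|Kh\|_G\le5\zeta\|h\|_G$. Every eigenvalue of $K$ therefore has modulus at most $5\zeta$, and $|\operatorname{tr}K^2|\le25S\zeta^2\le Cv_\zeta$. ∎

*Proof of Proposition 5.1.* First let $x=(V,\pi)$.

**Changing the samples.** Under private sampling, apply Lemma A.1 with $o=o^i$. Together with (10), it gives $\mathbb Ef(x;\omega,o^i)\ge\frac12e^{-\Delta_0}\varphi(x)$ for regular $x$. Since each $f$ integrates to one, $\int_{\rm regular}\varphi\le2e^{\Delta_0}$. Therefore, for $x\sim f_i$,
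$$\Pr\big(x\text{ regular},\ \omega_i\in\mathcal C(V),\ f_i(x)>e^t\varphi(x)\big)\le2e^{\Delta_0}\sup_{x\text{ regular}}\mathbb E_x[J\mathbf1\{J>e^t\}].$$

If $v\ge1$, take $t=C(v+L)$ with $C$ large. The right side is then at most $2e^{\Delta_0+Cv-t/2}$, which is negligible. If $v<1$, take $t=\Delta_0$. Hölder's inequality bounds the right side by $Ce^{C\sqrt L}(Se^{-L})^{1/3}$, which is also negligible.

The draw $x$ is independent of $\omega_j$. Lemmas 5.1 and A.1 and equation (10) thus show that, except with negligible probability, $x$ is regular, both sample sets satisfy $\mathcal C(V)$, and
$$\log f(x;\omega_j,o^i)\ge\log f_i(x)-\Delta_1,\qquad\Delta_1=C\iota(v+L\sqrt v).\tag{12}$$
Under shared sampling, the same conclusion follows from Lemma 5.1 alone, because $\omega_j=\omega_i$.

**Changing the offset.** If $\zeta=0$, this step is unnecessary. Otherwise, apply Lemma A.2 with $\omega_j$, and set $\lambda=\max\{1,v_\zeta^{-1/2}\}\le1/(2\eta_\zeta)$. The bound on $\Gamma''$ gives
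$$(1+\lambda)\Gamma(0)\le\lambda\Gamma(1)+\Gamma(-\lambda)+Cv_\zeta\lambda^2.$$
Given the samples, $e^{\Gamma(-\lambda)}$ is the value at $x$ of a probability density. Markov's inequality therefore gives $\Gamma(-\lambda)\le\log f_i(x)+L$ except with probability $e^{-L}$. Using (12) and $\Gamma(1)=\log f_j(x)$, we obtain
$$\log\frac{f_i(x)}{f_j(x)}\le2\Delta_1+\frac L\lambda+Cv_\zeta\lambda\le2\Delta_1+C(v_\zeta+L\sqrt{v_\zeta}).$$
Since $\iota v+v_\zeta\le CL^5B_\pi$, this proves the policy case.

**Adding the table.** Given $(V,\pi)$ and the samples, the log-likelihood ratio of $Q$ is Gaussian with mean $\sigma^2/2$ and variance
$$\sigma^2=(4L/\varepsilon)^2\|\hat m^i(V)-\hat m^j(V)\|_2^2.$$
By (6), each entry of this difference is at most $C\iota H\sqrt{L/n}+2\zeta$ in absolute value. Hence $\sigma^2\le CL^3B_Q$. The log-likelihood ratio is at most $\sigma^2/2+\sigma\sqrt{2L}$ except with probability $e^{-L}$, which completes the proof. ∎

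### A.5 Proof of Theorem 5.1

*Proof.* Given the samples, the pairs $(x,h/f_i(x))$ with $f_i(x)>0$ form a Poisson process with intensity $f_i(x)\,dx\,dt$. Agent $i$'s ranks thus form a unit-rate process, and the draw with the smallest rank $E_i$ has density $f_i$.

By Lemmas 5.1 and 5.2, agent 1's policy is $\varepsilon$-optimal except with negligible probability. Outside another negligible event, all Gaussian noise entries are at most $\varepsilon/4$ in absolute value. In that case,
$$\|Q-Q^*\|_\infty\le\varepsilon/4+\|\hat m(V)-m(V)\|_\infty+\|V-V^*\|_\infty\le\varepsilon/2+8\eta\beta H^2\le\varepsilon.$$
It remains to prove agreement.

(i) Except with negligible probability, $E_1\le L$. By Proposition 5.1, we may then assume that agent $j$ assigns agent 1's point a rank of at most $Le^\Delta$. The expected number of other points with such a rank and the same label is at most $Le^\Delta2^{-b}$. Since $\Delta\le C(L^5B+L^2)$, this is negligible. Take a union bound over $j$.

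(ii) Apply Proposition 5.1 to $(1,j)$ and $(j,1)$ for every $j$. On the resulting event, agent 1 assigns agent $j$'s point a rank of at most $e^\Delta E_j\le e^{2\Delta}E_1$. Any disagreement therefore forces the ratio of agent 1's smallest rank to its second smallest to be at least $e^{-2\Delta}$. This ratio is uniform on $(0,1)$, so the probability is at most $2\Delta\le\rho/2$. The negligible events contribute at most $\rho/2$ in total. ∎

### A.6 Proof of Theorem 5.2

**Lemma A.3.** *Two parties hold $X,Y\in\mathbb R^k$, where the pairs $(X_j,Y_j)$ are independent and jointly Gaussian, with standard marginals and correlation $\cos\psi$, $0\le\psi\le\pi/2$. Each possible output is valid for a set of $Y$ of Gaussian measure at most $(3/4)^k$. Suppose that a deterministic $b$-bit protocol produces equal, valid outputs with probability at least $1-\delta$, where $0<\delta\le1/2$. Then $b+\delta^2\ge ck\sin^2\psi$.*

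*Proof.* Assume $\psi>0$, and let $\nu$ be standard Gaussian measure. Gaussian hypercontractivity (Nelson, 1973) gives
$$\Pr(X\in U,Y\in W)\le\nu(U)^{1/2}\nu(W)^{1/(1+\cos^2\psi)}$$
for measurable $U,W$. The last exponent is at least $1/2+\sin^2\psi/4$.

Fix one of the $2^b$ transcripts. Let $U_q$ be the inputs on which the first party would output $q$ after this transcript. Define $W_q$ likewise for the second party, also requiring validity. Each family is disjoint. Only countably many outputs contribute to agreement, because the law of $(X,Y)$ is absolutely continuous with respect to $\nu\otimes\nu$.

Cauchy–Schwarz gives $\sum_q\sqrt{\nu(U_q)\nu(W_q)}\le1$. Summing over transcripts, we obtain
$$1-\delta\le2^b(3/4)^{k\sin^2\psi/4},\qquad\text{so}\qquad k\sin^2\psi\le C(b+\delta).\tag{13}$$
This proves the claim for $b\ge1$.

For $b=0$, let $j$ be the largest odd integer not exceeding $\min\{1/(2\delta),\pi/(2\psi)\}$. For independent standard Gaussian vectors $Z,Z'$, put $Z_l=Z\cos(l\psi)+Z'\sin(l\psi)$. Apply the first party's rule at odd $l$ and the second party's rule at even $l$.

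Each consecutive pair fails with probability at most $\delta$. The pair $(Z_j,Z_0)$, whose angle is $j\psi$, therefore fails with probability at most $j\delta$. By (13),
$$k\psi^2\le C\delta/j\le C\delta\max\{\delta,\psi\}.$$
Since $k\ge1$, either value of the maximum implies $k\psi^2\le C\delta^2$. ∎

*Proof of Theorem 5.2.* Let the first party be an agent of load $b$, and let the second party consist of all other agents. Let $\Phi$ be the standard normal distribution function, and set $\theta_j=\Phi(\tau Y_j)$ with $\tau\le1$. Each $\theta_j$ has median $1/2$ and density at most $1/\tau$. We use one family of problems for each term in (1). In the first three families, $\tau=32\varepsilon/H$.

**Family I** ($k=S-1$, $q=1/H$, no offsets). State $0$ is absorbing with reward zero. At state $j$, action 1 gives reward one and moves to $0$ with probability $q\theta_j$, otherwise staying at $j$. Using it forever has value $H/(1+\gamma\theta_j)$, whose slope in $\theta_j$ has magnitude at least $H/8$.

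For policies, the other actions behave in the same way with $1/2$ in place of $\theta_j$. Any fixed action is valid only if $\theta_j$ lies on a specified side of $1/2$, up to a margin $8\varepsilon/H$. This has probability at most $3/4$.

For tables, the other actions give reward zero and move to $0$. An accurate entry then confines $\theta_j$ to an interval of length $16\varepsilon/H$, which has probability at most $1/2$.

**Family II** (tables, $k=(S-2)A$, $q=1$, no offsets). Two states are absorbing, with rewards zero and one. Every other pair $j$ gives reward zero and moves to the rewarding state with probability $\theta_j$, and otherwise to the zero-reward state. Its Q-value is $\gamma H\theta_j$. An accurate entry confines $\theta_j$ to an interval of probability at most $1/8$.

**Reduction for Families I and II.** Assume private sampling. Generate a sample at the $j$-th unknown pair by tossing a coin of bias $q$. On heads, draw an $\mathcal N(\tau Y_j,1)$ variable and use its sign to select the transition.

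Let $K_j$ be the first party's number of heads, so that $\mathbb EK_j\le qn$. The event $\sum_jK_j\le2kqn$ has probability at least $1/2$, and the conditional failure probability on it is at most $2\rho$. By averaging, fix the coins, the seed, and the other agents' centered Gaussian noise so that both this event and this failure bound hold.

At least $k/2$ coordinates have $K_j\le n':=\lfloor4qn\rfloor$. Give the first party $n'$ Gaussian observations on each of these coordinates. By averaging again, fix all variables on the remaining coordinates. Also fix the deviations of the observations from their sample means, which are independent of those means and of $Y$.

What remains is the setting of Lemma A.3 in dimension at least $k/2$. The vector $X$ consists of the standardized sample means, and $\sin^2\psi=1/(1+n'\tau^2)$. Since $n\ge H^3/\varepsilon^2$,
$$b+\rho^2\ge c\,\frac{kH^2}{qn\varepsilon^2}.$$
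This gives the terms $SH^3/(n\varepsilon^2)$ and $SAH^2/(n\varepsilon^2)$.

**Families III and IV.** These problems are deterministic, so the sampling model is irrelevant. At the $j$-th unknown pair, the first party's reward is $\Phi(\tau X_j)$, and every other agent's reward is $\theta_j$. Choose
$$\psi=\frac\zeta{\tau\sqrt{2\log(2k/\rho)}}.$$
Since $\mathrm{Var}(X_j-Y_j)\le\psi^2$, we have $\tau\|X-Y\|_\infty\le\zeta$ except with probability $\rho$. On that event, the offsets are bounded by $\zeta$, and the team reward is within $\zeta\le\varepsilon/H$ of $\theta_j$.

In Family III, $k=S$, all states are absorbing, and the unknown pairs are $(j,1)$. The other actions give reward $1/2$ for policies and zero for tables. A valid action confines $\theta_j$ to one side of $1/2$, up to a margin $2\varepsilon/H$. A valid table confines it to an interval of length $4\varepsilon/H$.

Family IV is used for tables when $\varepsilon\le1/32$. Here $\tau=32\varepsilon$, and each of $k=(S-1)A$ unknown pairs leads to an absorbing zero-reward state. A valid table confines $\theta_j$ to an interval of length $4\varepsilon$.

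In both families, $\psi\le\pi/2$, and each constraint has probability at most $3/4$. Fix the seed by averaging and apply Lemma A.3 with $\delta=2\rho$. This gives
$$b+\rho^2\ge\frac{ck\zeta^2}{\tau^2\log(2k/\rho)},$$
which supplies the two offset terms in (1). The largest of the applicable bounds is at least a quarter of their sum, proving the theorem. ∎

### A.7 Proof of Corollary 6.1

*Proof.* In this proof, constants may depend on $N$.

**Upper bound.** Let $T$ be $M$ times the claimed expression, where $M$ is a sufficiently large multiple of $\log^7(SAH^2/\varepsilon)$. By a Chernoff bound, with probability at least $7/8$ the first $T/2$ steps give every agent $n=\lfloor T/(4SA)\rfloor$ samples of every pair. With $\rho=1/8$, Assumption 5.1 holds and $B_\pi\le8ST_0/T$.

If $RST_0\le1$, then $B_\pi\le8/M$, and Theorem 5.1(ii) applies.

Otherwise, $RT\ge M$ and $B_\pi\le8RT/M^2$. Broadcasting $b$ bits takes at most $2b+N$ slots if each agent forwards each bit in the slot after receiving it. The label required by Theorem 5.1(i) therefore fits into the remaining $T/2$ steps.

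**Lower bound.** In the policy version of Family I, take $\theta_1=1/2\pm9\varepsilon/H$ and fix the other parameters. No policy is $\varepsilon$-optimal for both problems. One sample at the affected pair carries relative entropy at most $C\varepsilon^2/H^3$, and the network obtains $NT/(SA)$ such samples in expectation. Pinsker's inequality gives $T\ge cT_0$.

The reduction for Family I uses only the bound $\mathbb EK_j\le qn$ and the independence of the counts from the Gaussian variables. It therefore applies to uniform random sampling with $n=\max\{T,T_0\}/(SA)$, even if all samples are revealed in advance. Any history before the change is independent of the new parameters and can be included in the seed. Consequently,
$$RT+1\ge cS\min\{1,T_0/T\}\ge cST_0/T.$$
Either $T\ge cST_0$ or $RT^2\ge cST_0$. Together with $T\ge cT_0$, this proves the corollary. ∎
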